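# On the Memory Complexity of Streaming Learning with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels arrive $D$ steps late, a learner must remember something about its inputs in the meantime. It can buffer them, or superimpose them in sketches and eligibility traces. This paper determines what the best encoding achieves for Gaussian inputs in dimension $d$. We prove that a learner with $S$ bits of memory gains only $O(S/d+\ln(eD))$ nats about the target every $D$ steps, even from noiseless real-valued labels. In the delay-limited regime, linear regression with noise variance $\sigma^2$ to mean squared error $\varepsilon$ has sample complexity
$$\Theta\Big(D+\frac{d^2D}{S}\ln\frac1\varepsilon+\Big(1+\frac{dD}{S}\Big)\frac{\sigma^2d}{\varepsilon}\Big).$$
We also obtain matching bounds for halfspaces, and the exact asymptotic efficiency $1-4^{-\rho}$ of regression with $\rho$ bits per pending input coordinate. In these problems, no trace or sketch improves on a quantized buffer by more than a constant factor.

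## I. Introduction

Many learning systems receive their teaching signal long after the input that caused it. A stage of a training pipeline processes further samples before the error for an earlier one returns [1]. A synapse may wait seconds for a reward [2]. In both cases the update needs the old input, so delay has a price in memory.

**The cost of buffering.** Storing all pending inputs takes $dD$ numbers. With this storage, delay can be statistically almost free [3]. A learner with less memory can quantize its inputs [4] or drop some of them, and it then needs a longer stream.

**The appeal of traces.** An eligibility trace keeps a filtered sum of past inputs at each synapse [2], and cascades of traces sharpen the filter around the delay [5]. Every input contributes to the trace, although the state is small. More general learners could mix inputs nonlinearly across time and coordinates, and adapt the code to what they have already learned. This raises the question:

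> *Can any encoding of the pending inputs learn substantially faster than a buffer of the same size?*

For linear regression and halfspaces with Gaussian inputs, this paper answers no and determines the optimal tradeoff.

### A. Main results

There are three technical obstacles.

**T1)** The memory is an arbitrary function of the past, so one cannot count the samples that it stores.

**T2)** With noiseless labels, Fisher information bounds are vacuous, and a single example can carry infinite mutual information.

**T3)** A code chosen in advance must spread its bits over $d$ directions. An adaptive code can concentrate on the directions favoured by the posterior. A sharp bound must control this at every scale of accuracy.

| Problem | Unlimited memory | $S$ bits of memory |
|---|---|---|
| Regression [Thm. 3(a)] | $D+d+\frac{\sigma^2d}{\varepsilon}$ | $D+\frac{d^2D}{S}\ln\frac1\varepsilon+(1+\frac{dD}{S})\frac{\sigma^2d}{\varepsilon}$ |
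| Halfspaces [Thm. 3(b)] | $D+\frac{d}{\sqrt\varepsilon}$ | $\frac{d}{\sqrt\varepsilon}+\frac{d^2D}{S}\ln\frac1\varepsilon$ |
| Regression, $S=\rho dD$ [Thm. 4] | $\frac{\sigma^2d}{\varepsilon}$ | $\frac{1}{1-4^{-\rho}}\cdot\frac{\sigma^2d}{\varepsilon}$ |

*Table I. Stream length needed for mean squared error $\varepsilon$, in the parameter ranges of the cited theorems. The first two rows are tight up to absolute constants, and the last up to a factor $1+o(1)$.*

The contributions are as follows.

**C1)** We bound the rate at which any delayed learner acquires information, for every single-index model (Theorem 2). The proof uses a Lyapunov function defined by a rate–distortion problem on the sphere. Its near-minimizers make the posterior nearly isotropic after a conformal change of coordinates.

**C2)** We determine the sample complexity of regression and of halfspace learning, and attain it with quantized buffers (Theorem 3).

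**C3)** We determine the leading constant for noisy regression (Theorem 4).

### B. Prior art

The closest work falls into three groups.

**Learning with delays.** Standard analyses [3], [6] do not charge for the storage of pending rounds. Ryabchenko, Attias and Roy [7] limit the number of rounds that can be tracked at once and prove regret tradeoffs. Feedback from an untracked round is lost by definition in their model, so their lower bounds do not cover traces or sketches. We know of no earlier tight tradeoff between delay, samples and bits for unrestricted learners.

**Estimating correlations with few bits.** Suppose that one party holds the inputs, another holds the labels, and samples are unlimited. Hadar and Shayevitz [8] give protocols for this problem. Hadar, Liu, Polyanskiy and Shayevitz [9] find the optimal constant in one dimension. Sahasranand and Tyagi [10] prove a lower bound of order $d^2/\varepsilon$ bits for a correlation vector. Our warm-up, Theorem 1, is a finite-rate streaming relative of these results. Its proof follows the Fisher information method of Barnes, Han and Özgür [11]. These bounds rely on label noise, which Theorem 2 does not need.

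**Memory bounds without delay.** Memory–sample tradeoffs are known for sparse regression [12] and parities [13]. For noiseless Gaussian regression, Sharan, Sidford and Valiant [14] show that subquadratic memory requires $\Omega(d\log\log(1/\varepsilon))$ samples. A recent preprint [15] improves this to $\Omega(d\log(1/\varepsilon))$. Our bound is larger by the factor $dD/S$ when the buffer is too small to hold all pending inputs.

## II. Streaming Learning with Delayed Feedback

This section defines the problem and reduces a learner to a sequence of short messages.

### A. Learning problem

The target is a unit vector $\theta\in\mathbb R^d$. Throughout, $d\ge5$ and $n:=d-1$. The inputs $x_t\sim\mathcal N(0,I_d)$ are independent. Given the inputs, the labels are drawn independently from a known link,
$$y_t\sim p(\cdot\mid z_t),\qquad z_t:=\langle\theta,x_t\rangle .$$
In *regression*, $y_t=z_t+\sigma\xi_t$ with $\xi_t\sim\mathcal N(0,1)$ and $\sigma\in[0,1]$. For *halfspaces*, $y_t=\operatorname{sign}(z_t)$.

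Information is measured in nats and memory in bits. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### B. Memory-bounded learners

Fix an integer delay $D\ge1$. A learner keeps a state $m_t\in\{0,1\}^S$ and updates it by
$$m_t=F_t(m_{t-1},x_t,y_{t-D},\omega).$$
No label is supplied for $t\le D$. The seed $\omega$ is independent of the target and the data, and the maps $F_t$ are arbitrary measurable functions. After $T$ steps the learner outputs a function $\hat\theta$ of $(m_T,\omega)$.

The *sample complexity* $T^*$ is the least $T$ for which some learner has $\mathbb E\|\hat\theta-\theta\|^2\le\varepsilon$ for every $\theta$.

### C. Delay windows

Cut the stream into windows of $D$ steps. Let $X_b\in\mathbb R^{D\times d}$ hold the inputs of window $b$, and let $Y_b$ hold their labels. Define
$$M_b:=m_{bD},\qquad H_b:=(M_1,Y_1,\dots,M_b,Y_b).$$
No label in $Y_b$ arrives before window $b$ ends. For a fixed seed, therefore,
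$$M_b=f_b(H_{b-1},X_b),\qquad X_b\text{ is independent of }(\theta,H_{b-1}).\tag{1}$$
Put $R:=\lceil T/D\rceil-1\le T/D$. The output is a function of $H_R$ and the independent matrix $X_{R+1}$. It thus suffices to bound what $H_R$ reveals about $\theta$, for each seed.

**Remark 1.** The lower bounds use only this structure. They remain valid if the learner may reread all released labels for free. They also cover error signals. If the learner emits a $B$-bit output $a_t$ and later receives a function of $(a_t,y_t)$, it can be simulated with $S+BD$ bits.

## III. Memory & Sample Complexity Analysis

### A. Assumptions

The first assumption is needed only for Theorem 1.

**Assumption 1 (Regular link).** The density $p(y\mid z)$ is positive and continuously differentiable in $z$. For every $z$, the score $\partial_z\ln p(y\mid z)$ has mean zero and variance at most $J$.

Regression with $\sigma>0$ has $J=\sigma^{-2}$. The second assumption is needed only to match upper and lower bounds.

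**Assumption 2 (Room for the weights).** We have $\varepsilon\le1/2$. The number $\Lambda:=\ln(dD/\varepsilon)$ satisfies $\Lambda\le d$ and $S\ge C_0d\Lambda$, where $C_0$ is a sufficiently large absolute constant.

A condition of this kind is unavoidable, since storing the answer already takes $\Omega(d\ln(1/\varepsilon))$ bits.

### B. Lower bounds for delayed learning

In both theorems, $\theta$ is drawn from the uniform measure $\nu$ on the sphere. We begin with noisy labels.

**Theorem 1 (Efficiency bound).** *Under Assumption 1, every learner satisfies*
$$\mathbb E\|\hat\theta-\theta\|^2\ \ge\ \frac{n}{n+JT\,(1-4^{-S/(nD)})}.$$

This bound vanishes as the noise tends to zero. The main theorem shows that the cost of delay persists.

**Theorem 2 (Information rate).** *For every link, including $y_t=z_t$, every learner satisfies*
$$I(\theta;\hat\theta)\le\frac TD\Big(\frac{6S}{n}+\ln D+8\Big).$$
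*Consequently,*
$$\mathbb E\|\hat\theta-\theta\|^2\ge\exp\Big[-\frac{2T}{nD}\Big(\frac{6S}{n}+\ln D+8\Big)\Big].$$

### C. Proof sketch of Theorem 2

The lemmas below are proved in Appendix C.

**(Step I) Zooming on the sphere.** For $c\in\mathbb R^d$, define
$$\ell_c(\theta):=\sqrt{1+\|c\|^2}-\langle c,\theta\rangle>0.$$
Write $c=(\sinh\alpha)e$ with $\alpha\ge0$ and $\|e\|=1$, using a fixed $e$ when $c=0$. Every $\theta\ne\pm e$ has a unique representation
$$\theta=(\tanh\zeta)\,e+(\operatorname{sech}\zeta)\,v,\qquad v\perp e,\quad\|v\|=1.$$
In these coordinates,
$$\ell_c(\theta)=\frac{\cosh(\zeta-\alpha)}{\cosh\zeta}.\tag{2}$$
This identity also holds for negative $\alpha$. The *zoomed target* is the unit vector
$$\psi:=\tanh(\zeta-\alpha)\,e+\operatorname{sech}(\zeta-\alpha)\,v.$$
The map $\theta\mapsto\psi$ is a Möbius transformation that magnifies a cap around $e$. Recentering a measure by such a map is classical [16].

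**Lemma 1 (Zoom identities).** *(a) $\int\ell_c^{-n}\,d\nu=1$. (b) For all $c,g\in\mathbb R^d$ there is a vector $c\oplus g$, not depending on $\theta$, with $\ell_{c\oplus g}(\theta)=\ell_c(\theta)\,\ell_g(\psi)$.*

**(Step II) The Lyapunov function.** Let $H$ be an observation with $I(\theta;H)<\infty$. A *hint* is a random vector $c$, generated from $(\theta,H)$ and fresh randomness, with $I(\theta;H,c)<\infty$. Define
$$\operatorname{cost}(c):=I(\theta;H,c)+\kappa\,\mathbb E\ln\ell_c(\theta),\qquad V(H):=\inf_c\operatorname{cost}(c),\qquad\kappa:=\frac n2.$$
A hint pays for the information that it reveals and is rewarded for locating $\theta$. The reward never exceeds half of the payment.

**Lemma 2 (Comparison with information).** *We have $\frac12I(\theta;H)\le V(H)\le I(\theta;H)$. Moreover, every estimator satisfies $\mathbb E\|\hat\theta-\theta\|^2\ge e^{-2I(\theta;\hat\theta)/n}$.*

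**(Step III) Good hints make the posterior isotropic.** If the zoomed posterior were stretched in some direction, one more noisy bit about that direction would lower the cost.

**Lemma 3 (Isotropy).** *There is $\eta_0(d)>0$ such that every hint with $\operatorname{cost}(c)\le V(H)+\eta_0$ satisfies*
$$\mathbb E\big\|\mathbb E[\psi\psi^\top\mid H,c]\big\|\le\frac1\kappa,\qquad\mathbb E|\zeta-\alpha|\le4.\tag{3}$$

Trading revealed information for a smaller covariance is the idea behind entropy-efficient measure decompositions [17]. Here the reward term pays for that information at every scale.

**(Step IV) One window.** Under (3), a code cannot concentrate its bits on the remaining uncertainty.

**Lemma 4 (Information in one window).** *Let $c$ satisfy (3). Let $X$ be a standard Gaussian $D\times d$ matrix independent of $(\theta,H,c)$. If $M=f(H,X)$ takes at most $2^S$ values and $Y=X\theta$, then*
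$$I(\theta;M,Y\mid H,c)\le\frac{3S}{n}+\frac12\ln D+4.$$

Reusing a nearly optimal hint after one more window shows that $V$ grows by at most this amount. Summing over windows and applying Lemma 2 gives Theorem 2.

### D. Optimal sample complexity

**Theorem 3 (Tight tradeoffs).** *Under Assumption 2, the following hold with absolute constants.*

*(a) For regression with $D\ge\min\{d,S/d\}$,*
$$T^*=\Theta\Big(D+\frac{d^2D}{S}\ln\frac1\varepsilon+\Big(1+\frac{dD}{S}\Big)\frac{\sigma^2d}{\varepsilon}\Big).$$

*(b) For halfspaces with $S\le d^2$,*
$$T^*=\Theta\Big(\frac{d}{\sqrt\varepsilon}+\frac{d^2D}{S}\ln\frac1\varepsilon\Big).$$

The condition in (a) holds whenever $S\le dD$, that is, whenever there is at most one bit per pending coordinate. The next result gives the exact value of those bits.

**Theorem 4 (Exact efficiency).** *Consider regression with fixed $\sigma\in(0,1]$ and $S=\lfloor\rho dD\rfloor$ for a fixed $\rho>0$. Let $\varepsilon\to0$ with $\Lambda=o(\min\{d,D\})$ and $D=o(d/\varepsilon)$. Then*
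$$T^*=(1+o(1))\,\frac{\sigma^2d}{\varepsilon\,(1-4^{-\rho})}.$$

One bit per pending coordinate thus retains $3/4$ of the statistical efficiency, and two bits retain $15/16$.

> **Takeaway.** A delayed learner must hold about $d$ bits for the length of the delay to learn one bit about the target. Quantized buffers already attain the resulting sample complexity.

**Remark 2 (Eligibility traces).** Suppose that a learner has $B$ bits per synapse in total, so $S=Bd$. For $\varepsilon\le1/2$, Theorem 1 shows that regression takes $\Omega((D/B)\,\sigma^2d/\varepsilon)$ steps. Constant efficiency therefore requires $B=\Omega(D)$, whatever the dynamics of the traces.

**Remark 3 (Classification needs less memory).** In the range of Theorem 3(b), halfspaces are learned at the delay-free rate exactly when $S=\Omega(dD\sqrt\varepsilon\ln(1/\varepsilon))$. The saving comes from storing only inputs near the current decision boundary.

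## IV. Conclusions and Limitations

This paper determines how memory and delay jointly govern sample complexity in two basic learning problems. The lower bounds hold for arbitrary encodings, and the main one holds without label noise.

The proofs use independent isotropic Gaussian inputs. The matching learners know the delay and have free working space within a step. Traces may still be preferable when timing is uncertain or inputs are correlated in time. We do not claim tightness for regression with $D<\min\{d,S/d\}$, or for halfspaces with $S\gg d^2$.

---

# Supplementary

## Appendix A. Useful Lemmas and Their Proofs

We use three standard facts.

- **Donsker–Varadhan.** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$.
- **Gaussian rate–distortion** [19, Ch. 10]. Every $S$-bit description of a standard Gaussian vector in $\mathbb R^k$ has mean squared error at least $k4^{-S/k}$. At a fixed rate $\rho$, distortion $4^{-\rho}+o(1)$ per coordinate is attainable as $k\to\infty$.
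- **Gaussian pseudoinverse** [20, Prop. 10.4]. For a standard Gaussian $2d\times d$ matrix $\Gamma$ and $t\ge1$, we have $\Pr(\|\Gamma^\dagger\|\ge4t/\sqrt d)\le t^{-d}$. Since $d\ge5$, it follows that $\mathbb E\|\Gamma^\dagger\|^4=O(d^{-2})$.

Write $\mathrm{KL}(Z)$ for the relative entropy of the law of $Z$ with respect to the standard Gaussian of the same dimension. The next lemma is the entropy form of the geometric Brascamp–Lieb inequality; see [18]. We include its short proof.

**Lemma 5.** *Let $Z$ be a random $D\times n$ matrix with $\mathrm{KL}(Z)<\infty$, and let $\pi$ be a distribution on unit vectors of $\mathbb R^n$. Then*
$$\int\mathrm{KL}(Zv)\,\pi(dv)\le\Big\|\int vv^\top\pi(dv)\Big\|\,\mathrm{KL}(Z).$$

*Proof.* Let $Z_s=e^{-s}Z+\sqrt{1-e^{-2s}}\,\Gamma$, with $\Gamma$ an independent standard Gaussian matrix. Let $W_s$ be the gradient of the log-density of $Z_s$ relative to the Gaussian, evaluated at $Z_s$. De Bruijn's identity gives
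$$\mathrm{KL}(Z)=\int_0^\infty\mathbb E\|W_s\|_F^2\,ds.$$
The corresponding score of $Z_sv$ is $\mathbb E[W_sv\mid Z_sv]$. By the same identity and Jensen's inequality, $\mathrm{KL}(Zv)\le\int_0^\infty\mathbb E\|W_sv\|^2ds$. Averaging over $v$ proves the claim. ∎

**Lemma 6.** *If $K$ is integer-valued and $\mathbb E|K|\le a$ with $a>0$, then its entropy satisfies $\operatorname{Ent}(K)\le1+\ln(1+2a)$.*

*Proof.* The cross-entropy against the distribution $k\mapsto\tanh(\frac1{2a})e^{-|k|/a}$ is at most $1+\ln\coth\frac1{2a}$. Now use $\coth x\le1+1/x$. ∎

## Appendix B. Proof of Theorem 1: Noisy Labels

Fix the seed and consider the first $RD$ samples. Put
$$s_t:=\partial_z\ln p(y_t\mid z_t),\qquad\bar x_t:=x_t-z_t\theta,\qquad\mu:=\mathbb E[\theta\mid H_R].$$
Let $q:=\mathbb E\|\mu\|^2=\mathbb E\langle\mu,\theta\rangle$. The error of the learner is at least $1-q$.

**Integration by parts.** This step is a spherical version of the van Trees argument. The spherical gradient of the complete-data log-likelihood is $\sum_ts_t\bar x_t$. Linear functions are eigenfunctions of the spherical Laplacian with eigenvalue $-n$. The vector $\mu$ is a bounded function of the complete data. Integrating by parts in $\theta$ for fixed data, and then integrating over the data, gives
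$$nq=\mathbb E\Big\langle\mu,\sum_ts_t\bar x_t\Big\rangle.\tag{4}$$

**Conditioning.** Let $Z$ collect all the $z_t$, and define $\hat x_t:=\mathbb E[\bar x_t\mid\theta,Z,H_R]$. Both $\mu$ and $s_t$ are functions of the conditioning variables. We may therefore replace $\bar x_t$ by $\hat x_t$ in (4).

Given $\theta$, $Z$ and all labels, the $\bar x_t$ are independent standard Gaussians on $\theta^\perp$. By (1), fixing $M_1,\dots,M_R$ imposes a separate constraint on each window. Hence, for $t$ in window $b$,
$$\hat x_t=\mathbb E[\bar x_t\mid\theta,Z_b,H_{b-1},M_b],\tag{5}$$
where $Z_b$ collects the $z_t$ of that window.

In particular, $\hat x_t$ is determined by $\theta$, the inputs, and $y_1,\dots,y_{t-1}$. Given these variables, $s_t$ has mean zero and variance at most $J$. The terms $s_t\hat x_t$ are thus martingale differences, and
$$F:=\mathbb E\Big\|\sum_ts_t\hat x_t\Big\|^2\le J\sum_t\mathbb E\|\hat x_t\|^2.$$

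Given $(\theta,Z_b,H_{b-1})$, the state $M_b$ is an $S$-bit description of $nD$ independent standard Gaussians. By (5) and the rate–distortion bound, each window contributes at most $nD(1-4^{-S/(nD)})$ to the last sum. Therefore
$$F\le JTn\,(1-4^{-S/(nD)}).$$

**Conclusion.** Each $\hat x_t$ is orthogonal to $\theta$, and
$$\mathbb E\|\mu-\langle\mu,\theta\rangle\theta\|^2=q-\mathbb E\langle\mu,\theta\rangle^2\le q-q^2.$$
Cauchy–Schwarz in (4) yields $n^2q^2\le Fq(1-q)$. Hence $1-q\ge n^2/(n^2+F)$, which is the claim. ∎

## Appendix C. Proof of Theorem 2: Arbitrary Labels

### Proof of Lemma 1

Under $\nu$, the coordinate $t=\langle\theta,e\rangle$ has density proportional to $(1-t^2)^{(d-3)/2}$. So $\zeta$ has density proportional to $\operatorname{sech}^n\zeta$. By (2), multiplying this density by $\ell_c^{-n}$ translates it by $\alpha$. This proves (a).

For (b), write $g=g_1e+g_\perp$ with $g_\perp\perp e$, and let $g_0=\sqrt{1+\|g\|^2}$. Then
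$$\begin{aligned}\ell_c(\theta)\ell_g(\psi)&=\frac{g_0\cosh(\zeta-\alpha)-g_1\sinh(\zeta-\alpha)-\langle g_\perp,v\rangle}{\cosh\zeta}\\&=(g_0\cosh\alpha+g_1\sinh\alpha)-\langle c\oplus g,\theta\rangle,\end{aligned}$$
where
$$c\oplus g:=(g_0\sinh\alpha+g_1\cosh\alpha)e+g_\perp.$$
The constant term is positive, and its square equals $1+\|c\oplus g\|^2$. ∎

### Proof of Lemma 2

Apply Donsker–Varadhan to $f=-n\ln\ell_c(\theta)$, comparing the joint law of $(\theta,c)$ with the product of its marginals. Lemma 1(a) gives
$$-n\,\mathbb E\ln\ell_c(\theta)\le I(\theta;c).\tag{6}$$
The same argument applied to $\max\{f,0\}$ shows that this positive part is integrable. So the cost of a hint is well defined, possibly as $+\infty$.

By (6), $\operatorname{cost}(c)\ge\frac12I(\theta;H,c)\ge\frac12I(\theta;H)$. The hint $c=0$ has cost $I(\theta;H)$.

For the last claim, assume $I(\theta;\hat\theta)<\infty$ and let $\mu=\mathbb E[\theta\mid\hat\theta]$. The posterior is absolutely continuous with respect to $\nu$, so $\|\mu\|<1$ almost surely. Take $c=\mu/\sqrt{1-\|\mu\|^2}$. Then $\mathbb E[\ell_c(\theta)\mid\hat\theta]=\sqrt{1-\|\mu\|^2}$, and Jensen's inequality gives
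$$\mathbb E\ln\ell_c(\theta)\le\tfrac12\ln\mathbb E(1-\|\mu\|^2)\le\tfrac12\ln\mathbb E\|\hat\theta-\theta\|^2.$$
Combine this with (6) and $I(\theta;c)\le I(\theta;\hat\theta)$. ∎

### Proof of Lemma 3

Suppose that $\operatorname{cost}(c)\le V(H)+\eta$ with $0<\eta\le1$. Put $G=(H,c)$. Since $I(\theta;G)<\infty$, we have $\theta\ne\pm e$ almost surely. We compare $c$ with two other hints.

**A small move in the worst direction.** Let $u=u(G)$ be a measurably chosen top unit eigenvector of $\mathbb E[\psi\psi^\top\mid G]$. Put $t=\langle u,\psi\rangle$. We must show that $\mathbb Et^2\le1/\kappa$.

For $a>0$, let $g_\pm=\pm(\sinh a)u$, so that $\ell_{g_\pm}(\psi)=\cosh a\mp t\sinh a$. Define
$$W:=\tfrac12\big(\ell_{g_+}(\psi)^{-\kappa}+\ell_{g_-}(\psi)^{-\kappa}\big).$$
Given $(\theta,G)$, draw a sign $s$ with probability $\ell_{g_s}(\psi)^{-\kappa}/(2W)$. Comparison with a uniform sign gives
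$$I(\theta;s\mid G)\le-\kappa\,\mathbb E\ln\ell_{g_s}(\psi)-\mathbb E\ln W.$$
The hint $c'=c\oplus g_s$ is a function of $(G,s)$. The chain rule and Lemma 1(b) therefore yield
$$\operatorname{cost}(c')\le\operatorname{cost}(c)+I(\theta;s\mid G)+\kappa\,\mathbb E\ln\ell_{g_s}(\psi)\le\operatorname{cost}(c)-\mathbb E\ln W.$$
Since $\operatorname{cost}(c')\ge V(H)$, we obtain $\mathbb E\ln W\le\eta$.

A Taylor expansion, uniform over $|t|\le1$, gives
$$\ln W=\frac{\kappa a^2}{2}\big((\kappa+1)t^2-1\big)+O_\kappa(a^3).$$
With $a=\eta^{1/3}$, it follows that $(\kappa+1)\mathbb Et^2\le1+O_\kappa(\eta^{1/3})$. Hence $\mathbb Et^2\le1/\kappa$ once $\eta$ is small enough in terms of $d$.

**A change of scale.** Let $A=\mathbb E|\zeta-\alpha|$. We first check that $A$ is finite. By (2),
$$\ln\cosh(\zeta-\alpha)=\ln\ell_c(\theta)+\ln\cosh\zeta.$$
The first term is integrable because the cost is finite. The second is integrable by Donsker–Varadhan, since $\int\cosh\zeta\,d\nu$ is finite and does not depend on $e$.

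Let $K$ be the integer nearest to $\zeta-\alpha$, and take $c''=\sinh(\alpha+K)e$. By (2),
$$\ln\frac{\ell_{c''}(\theta)}{\ell_c(\theta)}\le\ln\frac{\cosh(1/2)}{\cosh(\zeta-\alpha)}\le1-|\zeta-\alpha|.$$
The information term of the cost increases by at most $\operatorname{Ent}(K)\le1+\ln(2+2A)$, by Lemma 6. Near-optimality of $c$ thus gives
$$\kappa(A-1)\le2+\ln(2+2A).$$
Since $\kappa\ge2$, this fails for every $A\ge4$. ∎

### Proof of Lemma 4

Put $G=(H,c)$ and $U=Xe$. Then
$$I(\theta;M,Y\mid G)\le I(\theta;U,Y\mid G)+I(\theta;M\mid G,U,Y).\tag{7}$$

**The first term.** Given $(G,\theta)$, the pairs $(U_i,Y_i)$ are $D$ independent Gaussian pairs with unit variances and correlation $\tanh\zeta$. Their covariance matrix has fixed eigenvectors and eigenvalues $1\pm\tanh\zeta$.

Let $K$ be the integer nearest to $\sqrt D(\zeta-\alpha)$. Put $\zeta_0=\alpha+K/\sqrt D$ and
$$a_\pm=\ln\frac{1\pm\tanh\zeta}{1\pm\tanh\zeta_0}.$$
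These two numbers have opposite signs, so $|a_+|+|a_-|=2|\zeta-\zeta_0|\le D^{-1/2}$. The relative entropy between the laws of $(U,Y)$ at $\zeta$ and at $\zeta_0$ is therefore
$$\frac D2\sum_\pm(e^{a_\pm}-1-a_\pm)\le\frac D2(a_+^2+a_-^2)\le\frac12.$$
Since $\zeta_0$ is a function of $(G,K)$, this shows $I(\theta;U,Y\mid G,K)\le\frac12$.

By (3), $\mathbb E|K|\le4\sqrt D+\frac12$. Lemma 6 then gives
$$I(\theta;U,Y\mid G)\le\operatorname{Ent}(K)+\tfrac12\le\tfrac32+\ln(10\sqrt D)\le4+\tfrac12\ln D.$$

**The second term.** Given $G$, the target is independent of $(M,U)$. Also $Y=(\tanh\zeta)U+(\operatorname{sech}\zeta)Xv$. Hence
$$I(\theta;M\mid G,U,Y)\le I(\theta,Y;M\mid G,U)=I(Xv;M\mid G,U,\theta).\tag{8}$$

Fix $G$, and let $\bar X$ be the restriction of $X$ to $e^\perp$. It is a standard Gaussian $D\times n$ matrix, independent of $(U,\theta)$. Given $(U,M)$, the matrix $\bar X$ is still independent of $\theta$, and the law of $\theta$ is unchanged.

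Apply Lemma 5 to the conditional law of $\bar X$ given $(U,M)$, with $\pi$ the law of $v$ given $G$. The average of $\mathrm{KL}(\bar X)$ over these conditional laws is $I(\bar X;M\mid U)\le S\ln2$. After averaging over $G$, the right side of (8) is therefore at most
$$S\ln2\cdot\mathbb E\big\|\mathbb E[vv^\top\mid G]\big\|.$$

For every unit vector $u\perp e$, the identity $\operatorname{sech}^2+\tanh^2=1$ gives
$$\langle u,v\rangle^2\le\langle u,\psi\rangle^2+\langle e,\psi\rangle^2.$$
Thus $\|\mathbb E[vv^\top\mid G]\|\le2\|\mathbb E[\psi\psi^\top\mid G]\|$. By (3), the second term of (7) is at most $2S\ln2/\kappa\le3S/n$. ∎

### Proof of Theorem 2

A label from any link can be generated from $z_t$ and independent randomness, which we add to the seed. So we may assume $y_t=z_t$. Fix the seed.

The empty history has $V(H_0)=0$. Suppose inductively that $I(\theta;H_{b-1})<\infty$. For $0<\eta\le\eta_0$, choose a hint $c$ for $H_{b-1}$ whose cost is within $\eta$ of the infimum. Then $X_b$ is independent of $(\theta,H_{b-1},c)$, so Lemmas 3 and 4 apply. They show that $I(\theta;H_b,c)<\infty$. Using the same $c$ as a hint for $H_b$ gives
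$$\begin{aligned}V(H_b)&\le V(H_{b-1})+\eta+I(\theta;M_b,Y_b\mid H_{b-1},c)\\&\le V(H_{b-1})+\eta+\frac{3S}{n}+\frac12\ln D+4.\end{aligned}$$
Let $\eta\to0$ and sum over $b\le R$. By Lemma 2,
$$I(\theta;H_R)\le2V(H_R)\le R\Big(\frac{6S}{n}+\ln D+8\Big).$$
This holds for every seed, and $I(\theta;\hat\theta)\le I(\theta;H_R\mid\omega)$. The error bound follows from the last part of Lemma 2. ∎

## Appendix D. Proof of Theorem 3(a): Regression

### Lower bound

No label is seen when $T\le D$, so $T^*>D$. Assumption 2 gives $\ln D+8=O(S/d)$. Theorem 2 then yields
$$T^*=\Omega\Big(\frac{d^2D}{S}\ln\frac1\varepsilon\Big).$$
For $\sigma>0$, Theorem 1 gives
$$T^*\ge\frac{\sigma^2n\,(1/\varepsilon-1)}{1-4^{-S/(nD)}}.\tag{9}$$
Since $1-4^{-x}\le\min\{1,x\ln4\}$, this supplies the remaining term.

### Two kinds of epochs

The learner starts at $w=0$ and works in epochs on fresh samples. During an epoch $w$ is fixed, and we write $\Delta=\theta-w$. For each input that it uses, the learner stores the prediction $\langle w,x_t\rangle$ and a quantized copy of $x_t$, as in [4]. When the label arrives, it forms the residual
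$$r_t=y_t-\langle w,x_t\rangle=\langle\Delta,x_t\rangle+\sigma\xi_t.$$
The epoch ends by replacing $w$ with the projection $w^+$ of $w+g$ onto the unit ball, where $g$ estimates $\Delta$. Expectations in (10)–(12) are conditional on $w$. We first treat stored scalars as exact.

**Coded epoch.** Fix a finite-valued encoder for $x\sim\mathcal N(0,I_k)$. Let $\hat x$ be the conditional mean of $x$ given its code, and put $\beta=\mathbb E\|\hat x\|^2/k$. Then
$$\mathbb E\hat x=0,\qquad\mathbb E\langle x,\hat x\rangle=k\beta,\qquad\mathbb E\langle x,\hat x\rangle^2\le\mathbb E\|x\|^4\le3k^2.$$
Split $N$ inputs into blocks of $k$, and encode each coordinate of each block separately. Accumulate
$$g=\frac1{N\beta}\sum_tr_t\hat x_t.$$

Consider coordinate $j$ in one block, with input values $x\in\mathbb R^k$. The residual vector is $\Delta_jx$ plus an independent centered Gaussian vector with covariance $(\|\Delta\|^2-\Delta_j^2+\sigma^2)I_k$. Its inner product with $\hat x$ has mean $k\beta\Delta_j$ and variance at most $k\beta(\|\Delta\|^2+\sigma^2)+3k^2\Delta_j^2$. Summing over blocks and coordinates gives
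$$\mathbb E\|w^+-\theta\|^2\le\frac{d\sigma^2+(d+3k/\beta)\|\Delta\|^2}{N\beta}.\tag{10}$$

A *sign epoch* uses $k=1$ and stores signs, so $\beta=2/\pi$. Since $d\ge5$, it satisfies
$$\mathbb E\|w^+-\theta\|^2\le\frac{4d}{N}(\|\Delta\|^2+\sigma^2).\tag{11}$$

**Fine epoch.** Collect $2d$ consecutive inputs in a matrix $X$. Round each entry to the nearest multiple of $2^{-q}$ in $[-2^q,2^q]$, which takes $2q+2$ bits. When all residuals have arrived, draw a fresh matrix $\tilde X$ from the Gaussian law conditioned on the stored values. Set $g=\tilde X^\dagger r$.

The matrix $\tilde X$ is standard Gaussian. The entries of $X-\tilde X$ are independent and symmetric, with fourth moment $O(16^{-q})$. Moreover,
$$g-\Delta=\tilde X^\dagger\big((X-\tilde X)\Delta+\sigma\xi\big).$$
The norm of the vector in parentheses has fourth moment $O(d^2(16^{-q}\|\Delta\|^4+\sigma^4))$. Cauchy–Schwarz and the pseudoinverse bound give
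$$\mathbb E\|w^+-\theta\|^2=O(4^{-q}\|\Delta\|^2+\sigma^2).\tag{12}$$

### Finite precision and running time

Store predictions, residuals, unnormalized sums and weights on a grid of spacing $1/P$ in $[-P,P]$. Round the weights toward zero. Take $P=(d/\varepsilon)^C$ for a large constant $C$, so each scalar uses $O(\Lambda)$ bits.

Every epoch below uses $N=O(d/\varepsilon)$ samples. By Markov's inequality for $\sum_t(|y_t|+|\langle w,x_t\rangle|)$, an overflow has probability $O(N/P)$. Without overflow, rounding moves $w^+$ by $O(\sqrt d/P)$ in expectation. All outputs lie in the unit ball. Finite precision therefore adds at most $\varepsilon^2/100$ to each of (10)–(12).

In a sign epoch, each pending input costs $d+O(\Lambda)=O(d)$ bits. The weights and sums fit in $S/2$ bits. The learner can thus store a group of $\Theta(\min\{D,S/d\})$ consecutive inputs, wait for their labels, and repeat. The epoch takes
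$$O\big(D+N(1+dD/S)\big)\tag{13}$$
steps.

### Schedule

The hypothesis $D\ge\min\{d,S/d\}$ implies
$$d\le\max\{D,\,d^2D/S\}.\tag{14}$$
We first reach mean squared error $O(\sigma^2+\varepsilon)$. Let $C_1$ be a large constant.

*Case $S\le C_1d^2$.* Run $\lceil\log_2(1/\varepsilon)\rceil$ sign epochs with $N=8d$. By (11), each halves the error and adds $O(\sigma^2+\varepsilon)$. By (13) and (14), each takes $O(d^2D/S)$ steps.

*Case $S>C_1d^2$.* Here $D\ge d$. Use fine epochs with $q=\lfloor S/(16d^2)\rfloor$, so the stored matrix occupies at most $S/2$ bits. Each epoch takes at most $3D$ steps. By (12), for large $C_1$ it multiplies the error by at most $2^{-q}$ and adds $O(\sigma^2+\varepsilon)$. So $\lceil\log_2(1/\varepsilon)/q\rceil$ epochs suffice.

In either case this stage takes $O(D+(d^2D/S)\ln(1/\varepsilon))$ steps. Finish with one sign epoch of size $N=\lceil C_2d(1+\sigma^2/\varepsilon)\rceil$. For a large constant $C_2$, (11) gives error at most $\varepsilon$. Equations (13) and (14) give the stated total time. ∎

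## Appendix E. Proof of Theorem 3(b): Halfspaces

### Lower bound

The term $(d^2D/S)\ln(1/\varepsilon)$ follows from Theorem 2 as before. The other term is the classical delay-free bound, which we derive for completeness. Given $T$ inputs in general position, the number of possible label sequences is at most [21]
$$2\sum_{i\le n}\binom{T-1}{i}\le2\Big(\frac{e(T+n)}{n}\Big)^n.$$
The logarithm of this number bounds $I(\theta;\hat\theta)$, so Lemma 2 gives $T+n=\Omega(n/\sqrt\varepsilon)$. The same lemma with $I(\theta;\hat\theta)\le T\ln2$ gives $T\ge n/2$. Hence $T=\Omega(d/\sqrt\varepsilon)$.

### Upper bound

We use margin-based localization [22] in its rejection-sampling form [23].

**A constant-accuracy estimator.** Suppose that $\tilde x$ is standard Gaussian and $y=\operatorname{sign}\langle\vartheta,\tilde x\rangle$ for a unit vector $\vartheta$. Let $a$ be the average of $N$ independent copies of $y\operatorname{sign}(\tilde x)$. Then $\mathbb Ea_j=\frac2\pi\arcsin\vartheta_j$.

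For a unit vector $u$, the quantity $|\langle u,y\operatorname{sign}(\tilde x)\rangle|$ is the absolute value of a Rademacher sum. It is therefore sub-Gaussian with an absolute constant. A union bound over a $\frac12$-net of size $5^d$ shows that, for $N=C_3d$ with $C_3$ large,
$$\Pr(\|a-\mathbb Ea\|>1/200)\le e^{-3d}.$$
Outside this event, the estimate $\hat\vartheta_j=\sin(\pi a_j/2)$ satisfies $\|\hat\vartheta-\vartheta\|\le0.01$. One application to the original inputs, followed by normalization, gives a unit vector $w$ with $\|w-\theta\|\le1/2$.

**Halving the error.** Suppose that $\|w-\theta\|\le r\le1/2$. Accept an input with probability
$$\exp\big(-\tfrac12(r^{-2}-1)\langle w,x\rangle^2\big).$$
The overall acceptance probability is $r$. Put $A=I-(1-r)ww^\top$. For an accepted input, $\tilde x=A^{-1}x$ is standard Gaussian, and its label is $\operatorname{sign}\langle\vartheta,\tilde x\rangle$ with $\vartheta=A\theta/\|A\theta\|$.

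We have $\|A\theta\|\le2r$ and $\langle w,\theta\rangle\ge7/8$. So $\vartheta_\parallel:=\langle w,\vartheta\rangle\ge7/16$. Moreover, $\theta$ is the normalization of $w+r\vartheta_\perp/\vartheta_\parallel$, where $\vartheta_\perp=\vartheta-\vartheta_\parallel w$.

Compute $\hat\vartheta$ from $N$ accepted inputs, and let $w^+$ be the normalization of $w+r\hat\vartheta_\perp/\hat\vartheta_\parallel$. When the estimator succeeds,
$$\Big\|\frac{\hat\vartheta_\perp}{\hat\vartheta_\parallel}-\frac{\vartheta_\perp}{\vartheta_\parallel}\Big\|\le\frac{0.01}{0.42}+\frac{0.01}{0.42\cdot0.43}\le0.08.$$
Normalization is nonexpansive outside the open unit ball, so $\|w^+-\theta\|\le0.08r$. After storing the direction with $O(\Lambda)$ bits per coordinate, the error is still at most $r/2$. Repeat with $r$ halved until $r\le\sqrt\varepsilon/2$.

**Resources.** Each accepted input is stored as $d$ signs and a countdown to its label, which is $O(d)$ bits. The learner collects $\Theta(S/d)$ accepted inputs, waits $D$ steps, and repeats. Since $S\le d^2$, waiting takes $O(d^2D/S)$ steps per epoch.

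By a Chernoff bound, collecting takes at most $2N/r$ steps except with probability $e^{-N/4}\le e^{-3d}$. Summing over the $O(\ln(1/\varepsilon))$ dyadic scales gives the claimed time. The learner outputs its current unit vector at that deadline.

There are at most $2d$ epochs, so the total failure probability is at most $4de^{-3d}$. Since $\Lambda\le d$, the mean squared error is at most $\varepsilon/4+16de^{-3d}\le\varepsilon$. ∎

## Appendix F. Proof of Theorem 4: Exact Efficiency

The lower bound is (9), since $n/d\to1$ and $S/(nD)\to\rho$.

For the upper bound, fix a small $\delta>0$. The rate–distortion theorem provides a block length $k$ and a code with $k\rho'$ bits, for some $\rho'<\rho$, whose distortion per coordinate is below $4^{-\rho}+\delta$. This remains true if the entries are first passed through a sufficiently fine finite scalar quantizer and then mapped to the nearest codeword. Decoding by conditional means can only lower the distortion. Hence
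$$\beta\ge1-4^{-\rho}-\delta.$$

First apply Theorem 3(a), using $\min\{S,dD\}$ bits, to reach error $\delta\sigma^2/2$. This takes $O_{\delta,\rho,\sigma}(D+d)=o(d/\varepsilon)$ steps.

Then run one coded epoch on $N$ consecutive inputs, where $N$ is $(1+2\delta)\sigma^2d/(\beta\varepsilon)$ rounded up to a multiple of $k$. Eventually $D\ge k$, so each block is encoded before its first label arrives. The memory holds:

- at most $D/k+1$ coded blocks with pending labels, using $\rho'd(D+k)$ bits;
- one incomplete block, using $O_{\delta,\rho}(d)$ bits;
- predictions, sums and weights, using $O((D+d)\Lambda)$ bits.

The total is $(\rho'+o(1))dD$, which is eventually at most $S$.

Eventually $3k/\beta\le d$. By (10), the final error is then at most
$$\frac{1+\delta}{1+2\delta}\,\varepsilon+\frac{\varepsilon^2}{100}\le\varepsilon$$
for small $\varepsilon$. The epoch lasts $N+D=(1+o(1))N$ steps. Letting $\delta\to0$ completes the proof. ∎
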